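# A Two-Thirds Law for Online Kernel Learning on a Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online kernel regression with arbitrary labels when each prediction may use only $B$ kernel evaluations. Under a capacity condition with exponent $\gamma\in(0,1]$, we show that the minimax regret against an oblivious adversary is
$$\tilde\Theta\big(T^{\gamma/(1+\gamma)}+T\,B^{-2/(3\gamma)}\big).$$
The budget needed for optimal regret is therefore the $3/2$ power of the effective dimension. The upper bound comes from a Newton method that predicts with sparse unbiased surrogates of its iterate. The lower bound holds for every randomized learner with black-box access to the kernel. For an arbitrary bounded kernel and smooth convex losses, a second algorithm has regret $\tilde O(\sqrt T+TB^{-2/3})$ while storing only $B$ examples. This improves the classical rate $TB^{-1/2}$ and gives regret $O(\sqrt T)$ in total time $\tilde O(T^{7/4})$.

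## 1 Introduction

In online kernel regression, a learner receives an input $x_t$, predicts $\hat y_t\in\mathbb R$, and then observes a loss $\ell_t$. Its performance over $T$ rounds is
$$R_T=\sup_{\|f\|_{\mathcal H}\le1}\ \mathbb E\sum_{t=1}^T\big[\ell_t(\hat y_t)-\ell_t(f(x_t))\big],\tag{OKR}$$
where $\mathcal H$ is the reproducing kernel Hilbert space of a kernel $k$. The main example is $\ell_t(z)=\frac12(z-y_t)^2$, with no model for the labels $y_t\in[-1,1]$.

The problem is well understood when computation is free. Suppose the effective dimension at regularization level $s$ is at most $(T/s)^\gamma$. The kernel Vovk–Azoury–Warmuth forecaster (Gammerman et al., 2004) then has the optimal regret $\tilde O(d)$, where
$$d=T^{\gamma/(1+\gamma)}$$
is the effective dimension at the best level. It compares every new input with all earlier ones. Learning *on a budget* (Crammer et al., 2003; Dekel et al., 2008) permits only $B$ such comparisons. How much regret does this restriction cost?

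Two answers suggest themselves. With $B$ support vectors, one can approximate the unit ball of $\mathcal H$ to mean squared error about $B^{-1/\gamma}$. In a well-specified model this error enters the risk at second order, and $B\approx d$ suffices (Rudi et al., 2015). Arbitrary labels can correlate with the error. It then enters at first order and costs $TB^{-1/(2\gamma)}$, which suggests $B\approx d^2$. We show that the correct budget is $d^{3/2}$.

### 1.1 Review: Previous Results

**First-Order Methods.** Kernel gradient descent has regret $O(\sqrt T)$ for every bounded kernel and takes total time $O(T^2)$. Zhao et al. (2012) remove support vectors in an unbiased way and obtain regret of order
$$\sqrt T+T/\sqrt B .$$
This bound reaches $\sqrt T$ only when $B$ is of order $T$.

**Second-Order Methods.** Calandriello et al. (2017a) sketch the preconditioner of a kernel Newton method, but their predictions still involve all past inputs. Calandriello et al. (2017b) restrict the predictor to a dictionary, and their regret bound grows by a factor of the dictionary size. Jézéquel et al. (2019) keep the regret $\tilde O(d)$ with a dictionary of size
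$$\tilde O\big(d^{2/(1-\gamma)}\big),$$
at a cost per round quadratic in that size. This dictionary is smaller than $T$ only for $\gamma<\sqrt2-1$. Li and Liao (2023) obtain sublinear costs when the eigenvalues decay fast enough.

These works leave two questions open. Is optimal regret possible with a sublinear budget for every $\gamma$? What is the smallest budget that suffices?

### 1.2 Our Results and Implications

We determine the minimax regret with budget $B$ up to logarithmic factors:
$$\underbrace{T^{\gamma/(1+\gamma)}}_{\text{learning term}}\;+\;\underbrace{T\,B^{-2/(3\gamma)}}_{\text{budget term}}.$$
The table lists the resources with which we attain regret $O(d)$, omitting logarithms.

| Setting | Budget | Amortized time per round |
|---|---|---|
| $\gamma\le1/2$ | $d^{3/2}$ (optimal) | $d^{3/2}$ |
| any $\gamma$ | $d^{3/2}$ (optimal) | $d^{3/2}+d^{9/2}/T$ |
| any $\gamma$, tuned for time | at most $d^{1.76}$ | at most $d^{1.76}$ |
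| any bounded kernel ($\gamma=1$) | $T^{3/4}$ (optimal) | $T^{3/4}$ |

In the last row the memory is also $\tilde O(T^{3/4})$. To our knowledge, this is the first $O(\sqrt T)$ regret bound in truly subquadratic time for black-box kernels without spectral assumptions.

The upper bounds rest on unbiased approximation, which removes the first-order error. Fresh approximations are too expensive, so each one is reused over many rounds and influences later gradients. We show that its cost nevertheless remains of second order.

**Notations.** Write $\phi_t=k(x_t,\cdot)$, and let $K$ be the $T\times T$ Gram matrix. All operators act on the span of $\phi_1,\dots,\phi_T$. We use $\|\cdot\|$ for the norm of $\mathcal H$ and $|\cdot|$ for the Euclidean norm, and we set $\|v\|_A^2=\langle v,Av\rangle$. Constants in $O(\cdot)$ and $\lesssim$ depend only on $\gamma$ and on the curvature $\mu$ defined below. A tilde hides powers of $\log T$. We assume $T\ge2$.

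## 2 Related Work

**Kernel Approximation.** Cesa-Bianchi et al. (2015) prove lower bounds on the number of kernel evaluations in batch training, whereas we count those made at prediction time. Our screening rule is a form of online residual sampling (Bhaskara et al., 2019). Its analysis uses the expected-residual identity behind randomly pivoted Cholesky (Chen et al., 2025). Counting sampled points through a determinant follows Cohen et al. (2016).

**Online Newton Methods.** Our base recursion is an Online Newton Step (Hazan et al., 2007) with a sampled preconditioner, as in Calandriello et al. (2017a). In finite dimension, recent work has reduced the amortized cost of such steps to the square of the dimension (Wang et al., 2025). We skip most linear solves at random, on the dyadic schedule used in continual counting (Dwork et al., 2010).

**Discrepancy and Thinning.** Our bounded-memory method uses the self-balancing walk of Alweiss et al. (2021), in the Hilbert space form of Dwivedi and Mackey (2024). Merge-and-reduce schemes for kernel sums appear in Karnin and Liberty (2019) and Shetty et al. (2022). Those works compress a given sum. Here the summands depend on earlier compression errors.

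## 3 Problem Setup

The sequence $(x_t,\ell_t)_{t\le T}$ is arbitrary but fixed in advance. Expectations are over the learner's randomness. Running time counts kernel evaluations and real arithmetic operations.

**Definition 1 (Budget).** A learner accesses inputs only by evaluating $k$ on pairs of inputs revealed so far. It has *budget* $B$ if, in every round $t$, it evaluates $k(x_t,x_s)$ for at most $B$ indices $s<t$ before predicting.

This includes every kernel method whose predictors have at most $B$ past inputs as support vectors.

### 3.1 Assumptions

**Assumption 1 (Capacity).** We have $k(x_t,x_t)\le1$ for all $t$. For a known $\gamma\in(0,1]$,
$$\operatorname{tr}K(K+sI)^{-1}\le(T/s)^\gamma\qquad\text{for all }s>0.$$

For $\gamma=1$, the second condition follows from the first.

**Assumption 2 (Losses).** Each $\ell_t:\mathbb R\to\mathbb R$ is convex with a $1$-Lipschitz derivative. In addition, either

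- **(a)** every $\ell_t$ is $\mu$-strongly convex with $|\ell_t'(0)|\le1$, where $\mu\in(0,1]$; or
- **(b)** every $\ell_t$ satisfies $|\ell_t'|\le1$.

The square loss satisfies (a). It also reduces to (b): continue it linearly outside $[-1,1]$, halve it, and clip predictions to $[-1,1]$.

The logistic loss satisfies (b). It also reduces to (a): continuing it outside $[-1,1]$ with second derivative $1$ gives an upper bound that is exact for every comparator.

### 3.2 Summary of Problem-Dependent Quantities

Besides $d$, we use $\Gamma(s)=\log_2\det(I+K/s)$. Assumption 1 gives
$$\Gamma(s)=\frac1{\ln2}\int_s^\infty\operatorname{tr}K(K+uI)^{-1}\,\frac{du}u\le\frac2\gamma\,(T/s)^\gamma.\tag{1}$$

## 4 Debiased Budget Newton Algorithm

The base recursion starts from $F_1=0$ and $A_1=\lambda I$. Given an estimate $z_t$ of $F_t(x_t)$, put
$$g_t=\ell_t'(z_t),\qquad \tau_t=\langle\phi_t,A_t^{-1}\phi_t\rangle\le1/\lambda,$$
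and update
$$F_{t+1}=F_t-g_tA_t^{-1}\phi_t,\qquad A_{t+1}=A_t+\frac{\chi_t}{\tau_t}\,\phi_t\otimes\phi_t.\tag{2}$$
Here $\chi_t=\mathbf 1\{\omega_t'\le\theta\tau_t\}$, where $\theta=\mu/16$ and the $\omega'_t$ are independent and uniform on $(0,1]$. We read $0/0$ as $0$. Inputs with $\chi_t=1$ are called *pivots*. For every $\psi$, the vector $A_t^{-1}\psi-\psi/\lambda$ lies in the span of the pivots.

**Algorithm 1: Debiased Budget Newton (DBN).** The parameters are $\lambda$ and positive integers $m\le b$. Keep two independent copies of (2), one for *novel* rounds and one for *ordinary* rounds. In round $t$:

1. Classify the round as novel or ordinary (Section 4.1).
2. In a novel round, evaluate the corresponding copy exactly: $z_t=F_t(x_t)$. In an ordinary round, compute $z_t$ from (4).
3. Predict $z_t$ clipped to $[-1/\mu,1/\mu]$.
4. Observe $\ell_t$ and advance that copy by (2), using the unclipped $z_t$.

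A safeguard, specified in Appendix B, stops the algorithm in the unlikely event that too many points are sampled.

### 4.1 Screening: Residual Sampling at Several Scales

Let $\nu=Tm^{-1/\gamma}$, $J=\lceil\log_2(T/\nu)\rceil$ and $\nu_j=2^j\nu$. We maintain subspaces $V_J\subseteq\dots\subseteq V_0$, which start at $\{0\}$. At the start of round $t$, let $r_{t,j}$ be the distance from $\phi_t$ to $V_j$. Let $P_t$ be the orthogonal projector onto $V_0$, and $P_t^\perp=I-P_t$.

Draw $\omega_t$ uniformly from $(0,1]$ and scan $j=J,\dots,0$.

- If $r_{t,j}^2\ge\omega_t\nu_j$, declare the round novel, add $\phi_t$ to $V_j,\dots,V_0$, and stop.
- If $r_{t,j}^2<\omega_t\nu$, declare the round ordinary and stop.

One of the two cases occurs by level $0$. The coarser levels serve only to reject most points cheaply.

### 4.2 Outer Loop: An Unbiased Sparse Snapshot

Group the ordinary rounds into periods of length $b$. At the start of a period, let $F^\circ$ be the exact iterate of the ordinary copy. Summing over earlier ordinary rounds, put
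$$v=\frac1\lambda\sum_sg_s\phi_s,\qquad G=\sum_sg_s^2.$$
Draw $s_1,\dots,s_b$ independently with probabilities $g_s^2/G$, and set
$$\hat v=\frac G{\lambda b}\sum_{i=1}^b\frac{\phi_{s_i}}{g_{s_i}}.$$
If $G=0$, set $\hat v=0$. Throughout the period, we replace $F^\circ$ by
$$\hat F_t=F^\circ+P_t^\perp(v-\hat v)=(F^\circ+v)-\hat v-P_t(v-\hat v).\tag{3}$$
The first expression shows that $\hat F_t$ is unbiased. In the second, the three terms are supported on the pivots, the $b$ sampled inputs and the novel inputs, respectively.

### 4.3 Inner Loop: Randomly Skipped Newton Updates

After the $i$-th round of a period, with $i<b$, let $L$ be the largest power of two dividing $i$. Let $I$ be the block of the last $L$ ordinary rounds. Its exact increment is
$$U_I=-\sum_{s\in I}g_sA_s^{-1}\phi_s.$$
With probability $\pi_L=\min\{1,L/\sqrt\lambda\}$, compute it and set $\hat U_I=U_I/\pi_L$. Otherwise set $\hat U_I=0$.

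The block is *active* for the next $L$ ordinary rounds, or until the period ends. By binary expansion, the active blocks partition the elapsed part of the period. We set
$$z_t=\hat F_t(x_t)+\sum_{I\text{ active}}\hat U_I(x_t).\tag{4}$$

## 5 Regret Bound and Algorithmic Complexity

**Hyperparameter Choice.** We require
$$\lambda\ge1000/\mu,\qquad(T/\lambda)^\gamma\le m\le\min\{b,d^2\}.\tag{5}$$

**Theorem 1.** *Suppose Assumptions 1 and 2(a) and condition (5) hold. Then DBN has budget $O(b+\log^2T)$, and*
$$R_T\lesssim\lambda+(T/\lambda)^\gamma+\frac{T^3m^{1-2/\gamma}}{\lambda^2b}.$$
*It makes $\tilde O(Tb)$ kernel evaluations in total. Its expected running time is*
$$\tilde O\big(Tb+m^3+T(T/\lambda)^{2\gamma}/\sqrt\lambda\big).$$

**Corollary 1 (Regret with a Given Budget).** *There is a constant $C$ such that, for every $B\ge C\log^2T$, DBN can be run with budget $B$, expected time $\tilde O(TB+B^3)$, and*
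$$R_T\lesssim d+TB^{-2/(3\gamma)}.$$

**Corollary 2 (Time for Optimal Regret).** *DBN attains $R_T\lesssim d$ in expected time $\tilde O(Td^{3/2})$ if $\gamma\le1/2$, and in expected time $\tilde O(Td^{1.76})$ for every $\gamma$.*

**Theorem 2 (Lower Bound).** *Let $\gamma\in(0,1]$ and $B\ge1$. For every randomized learner with budget $B$, there is a sequence satisfying Assumption 1, with square losses and labels $\pm1$, on which*
$$R_T\gtrsim d+T(B\log T)^{-2/(3\gamma)}.$$

**Learning Term.** The term $d$ is the minimax regret without any budget. DBN attains it with no logarithmic factor.

**Budget Term.** The exponent $2/3$ comes from balancing $\lambda$ against a variance proportional to $\lambda^{-2}$. Attaining it requires predictors outside the unit ball. To see why, draw inputs uniformly from $4B$ orthonormal vectors and give them all the label $1$. A unit-norm predictor with $B$ support vectors has mean output at most $1/(4\sqrt B)$. A comparator can output $1/(2\sqrt B)$ everywhere. Such predictors therefore have regret at least $T/(8\sqrt B)$.

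**Answers to the Open Questions.** A budget of $\tilde\Theta(d^{3/2})$ is necessary and sufficient for optimal regret. Since $d\le\sqrt T$, this budget is sublinear for every $\gamma$.

## 6 Proof Sketch

### 6.1 Part I: Analysis of Sampling

The variance of the snapshot at $x_t$ is proportional to
$$Q_t=\sum_{s<t}\langle P_t^\perp\phi_t,\phi_s\rangle^2.$$
Adding $\phi_t$ to $V_0$ lowers the total squared residual of past inputs by exactly $Q_t/r_{t,0}^2$. When $r_{t,0}^2<\nu$, this happens with probability at least $r_{t,0}^2/\nu$. The expected decrease of the residual therefore pays for the variance. For $m=b$, the total variance is of order $T\nu^2/\lambda^2$. Balancing it with $\lambda$ gives $(T\nu^2)^{1/3}=Tb^{-2/(3\gamma)}$.

### 6.2 Part II: Analysis of Persistent Noise

Let $e_t=z_t-F_t(x_t)$. The regret contains $\sum_tg_te_t$, which need not have mean zero. For each random surrogate, we compare the true run with a run in which its error and all later errors are removed. The gradients of that run are uncorrelated with the removed error. An energy inequality shows that the two gradient sequences differ by at most a constant times the size of the errors. Hence $\mathbb E\sum_tg_te_t$ is quadratic in that size.

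## 7 Extensions and Discussions

### 7.1 Bounded Memory and General Smooth Losses

DBN stores all past inputs. For $\gamma=1$, we need neither this storage nor strong convexity.

**Theorem 3.** *Suppose $k(x_t,x_t)\le1$ and Assumption 2(b) holds. For $1\le B\le T$, Algorithm 2 in Appendix F stores at most $B$ examples, runs in total time $O(TB)$, and satisfies*
$$R_T\lesssim\sqrt T+T(\log T)^{5/3}B^{-2/3}.$$

By Theorem 2, this regret is optimal up to logarithmic factors.

### 7.2 Statistical Learning

On i.i.d. data, the predictor from a uniformly random round of Algorithm 2 has at most $B$ support vectors. Its expected excess risk over the unit ball is $\tilde O(T^{-1/2}+B^{-2/3})$. The instance behind the budget term in Theorem 2 is also i.i.d., and the proof bounds each round separately. Thus no choice of $B$ Nyström centers from the sample can improve the exponent $2/3$ in the misspecified setting.

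### 7.3 Limitations

The upper bounds hold in expectation against a sequence fixed in advance. The lower bound concerns the largest number of evaluations in a round, and does not bound their average. It also does not cover methods that use extra structure of the kernel, such as random features (Rahimi and Recht, 2007). For $1/2<\gamma<1$, we do not know whether the $B^3$ term in Corollary 1 can be removed.

## A Organization

Appendix B controls the sampled sets, and Appendix C analyzes recursion (2) under persistent noise. Appendix D combines them to prove Theorem 1 and its corollaries. Appendices E and F prove Theorems 2 and 3.

## B Part I: Analysis of Sampling

**Lemma 1 (Counting).** *Let $s>0$ and $\vartheta\in(0,1]$. Suppose that, given the past, $\chi_t$ is Bernoulli with mean $q_t$. Define*
$$M_t=sI+\sum_{i<t:\ \chi_i=1}\frac{\vartheta}{q_i}\,\phi_i\otimes\phi_i,$$
*and suppose $q_t\le\vartheta\langle\phi_t,M_t^{-1}\phi_t\rangle$ for all $t$. Then $N=\sum_t\chi_t$ satisfies*
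$$\mathbb E\sum_tq_t=\mathbb EN\le\Gamma(s),\qquad\mathbb P(N>\Gamma(s)+u)\le2^{-u}.$$

*Proof.* By the matrix determinant lemma, each selected point at least doubles $\det M_t$.

Put $w_t=\vartheta\chi_t/q_t$. By the Cauchy–Binet formula, $\det(I+s^{-1}\sum_tw_t\phi_t\otimes\phi_t)$ is a polynomial in the $w_t$ with nonnegative coefficients and degree at most one in each variable. Each $w_t$ is nonnegative with conditional mean at most $1$. Every monomial therefore has expectation at most $1$. Hence
$$\mathbb E2^N\le\det(I+K/s).$$
Jensen's and Markov's inequalities give the two claims. ∎

For the pivots of either copy, apply the lemma with $s=\lambda$, $\vartheta=\theta$ and $q_t=\theta\tau_t$. Set $q_t=0$ when that copy is idle. Summing over the rounds of the copy,
$$\mathbb E\sum_t\tau_t\le16\,\Gamma(\lambda)/\mu.\tag{6}$$

For screening level $j$, take
$$s=\nu_j,\quad\vartheta=1,\quad\chi_t=\mathbf 1\{r_{t,j}^2\ge\omega_t\nu_j\},\quad q_{t,j}=\min\{1,r_{t,j}^2/\nu_j\}.$$
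If $\chi_t=1$, then $r_{t,i}^2\ge r_{t,j}^2\ge\omega_t\nu$ for every $i\ge j$. The round is then novel, and $\phi_t$ enters $V_j$. Consequently $M_t$ preserves $V_j$ and equals $\nu_jI$ on its orthogonal complement. This gives $\langle\phi_t,M_t^{-1}\phi_t\rangle\ge r_{t,j}^2/\nu_j$, so the lemma applies and
$$\mathbb E\sum_tq_{t,j}\le\Gamma(\nu_j).\tag{7}$$

**Safeguard.** We monitor $J+3$ counts: the pivots of each copy, with $s=\lambda$, and the rounds declared novel at each level $j$, with $s=\nu_j$. If a count exceeds
$$\frac2\gamma(T/s)^\gamma+\log_2\big(T(J+3)\big),$$
the algorithm stops and predicts $0$ thereafter. By Lemma 1 and (1), this has probability at most $1/T$.

Strong convexity gives $\ell_t(0)\le\min\ell_t+1/(2\mu)$. Stopping therefore adds at most $1/(2\mu)$ to the expected regret, so we analyze regret for the run that never stops.

Put $m_j=m2^{-j\gamma}$. Until the safeguard is triggered:

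- each copy has at most $n_0=O((T/\lambda)^\gamma+\log T)$ pivots;
- $\dim V_j=O(m_j+\log^2T)$;
- there are $O(m+\log^2T)$ novel rounds.

**Lemma 2 (Residual Correlations).** *The sum $Q=\sum_{t\text{ ordinary}}Q_t$ satisfies $\mathbb EQ\le\nu^2\Gamma(\nu)$.*

*Proof.* Let $\Psi_t=\sum_{s<t}\|P_t^\perp\phi_s\|^2$ and $r=r_{t,0}$.

An ordinary round has $r^2<\nu$ and increases $\Psi$ by $r^2=\nu q_{t,0}$. A novel round with $r>0$ adds the unit vector $P_t^\perp\phi_t/r$ to $V_0$, and so decreases $\Psi$ by $Q_t/r^2$. If $r=0$, then $Q_t=0$ and $\Psi$ does not change.

When $r^2<\nu$, the round is novel with probability at least $r^2/\nu$. Therefore
$$\mathbb E[\Psi_{t+1}-\Psi_t\mid\text{past}]\le\nu q_{t,0}-\mathbf 1\{r^2<\nu\}\,Q_t/\nu.$$
Sum over $t$, and use $\Psi_1=0\le\Psi_{T+1}$ together with (7). ∎

## C Part II: Analysis of Persistent Noise

In this appendix, (2) runs on a fixed sequence with $\lambda\ge4$. The losses are $\mu$-strongly convex with $1$-Lipschitz derivatives. We allow $\mu=0$, in which case $A_t=\lambda I$.

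Write $z_t=F_t(x_t)+e_t$ with $e_t=\sum_h\xi_h(t)$.

**Definition 2.** A finite family of bounded random vectors $\xi_1,\xi_2,\dots$, with coordinates indexed by rounds, is *admissible* if:

1. $\xi_h$ vanishes outside a deterministic interval $W_h$, and the left endpoints of these intervals are nondecreasing in $h$;
2. $\xi_h$ has mean zero given $\xi_1,\dots,\xi_{h-1}$ and all the variables $\omega_t'$;
3. $\omega_t'$ is independent of the collection consisting of $(\omega_s')_{s<t}$ and $(\xi_h(s))_{h,\,s\le t}$.

Partition the indices $h$ into classes so that the intervals within a class are disjoint. Define
$$S_{\mathcal K}=\Big(\sum_{h\in\mathcal K}\mathbb E|\xi_h|^2\Big)^{1/2},\qquad S=\sum_{\mathcal K}S_{\mathcal K}.$$
By Minkowski's inequality, $\bar e_t=\sum_h|\xi_h(t)|$ satisfies
$$\mathbb E\sum_t\bar e_t^2\le S^2.\tag{8}$$

**Lemma 3 (Energy Inequality).** *Let $\delta_{t+1}=\delta_t-\eta_tA_t^{-1}\phi_t$ on an interval $W$ starting at $t_0$. Suppose $\delta_t$ and $\eta_t$ are bounded, and $\omega'_t$ is independent of $(\delta_t,\eta_t,A_t)$. Then, with $a_t=\delta_t(x_t)$,*
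$$\mathbb E\sum_{t\in W}\big(\eta_ta_t-\tau_t\eta_t^2-\theta a_t^2\big)\le\tfrac12\,\mathbb E\|\delta_{t_0}\|_{A_{t_0}}^2.$$

*Proof.* Expanding the square gives
$$\|\delta_{t+1}\|_{A_{t+1}}^2=\|\delta_t\|_{A_t}^2-2\eta_ta_t+\tau_t\eta_t^2+\frac{\chi_t}{\tau_t}(a_t-\tau_t\eta_t)^2.$$
The conditional mean of the last term is $\theta(a_t-\tau_t\eta_t)^2$. Since $2\theta\tau_t\le1$, this is at most $2\theta a_t^2+\tau_t\eta_t^2$. Take expectations and sum over $W$. ∎

**Lemma 4 (Feedback Is of Second Order).** *For an admissible family,*
$$\Big|\mathbb E\sum_tg_te_t\Big|\le\sqrt{17}\,S^2.$$

*Proof.* Fix $h$. Run (2) a second time, with the same operators $A_t$ and with errors $\sum_{i<h}\xi_i(t)$. Mark its variables with a prime.

This run is a function of $\xi_1,\dots,\xi_{h-1}$ and the $\omega'_t$. Condition 2 therefore gives $\mathbb E[g_t'\xi_h(t)]=0$. By condition 1, the two runs have the same iterate at the start of $W_h$.

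Apply Lemma 3 on $W_h$ with $\delta_t=F_t-F_t'$ and $\eta_t=g_t-g_t'$. Condition 3 supplies the required independence, and the right side of the lemma is zero.

Put $D_t=z_t-z_t'$, so that $|a_t-D_t|\le\bar e_t$. Smoothness gives $\eta_tD_t\ge\eta_t^2$, and strong convexity gives $\eta_tD_t\ge\mu D_t^2$. Hence
$$\eta_ta_t\ge\tfrac12\eta_t^2+\tfrac\mu2D_t^2-|\eta_t|\bar e_t,\qquad \theta a_t^2\le\tfrac\mu8D_t^2+\tfrac18\bar e_t^2.$$
Since $\tau_t\le\frac14$,
$$\eta_ta_t-\tau_t\eta_t^2-\theta a_t^2\ge\tfrac14\eta_t^2-|\eta_t|\bar e_t-\tfrac18\bar e_t^2\ge\tfrac18\eta_t^2-\tfrac{17}8\bar e_t^2.$$
It follows that $\mathbb E\sum_{W_h}\eta_t^2\le17\,\mathbb E\sum_{W_h}\bar e_t^2$. By Cauchy–Schwarz,
$$\Big|\mathbb E\sum_tg_t\xi_h(t)\Big|=\Big|\mathbb E\sum_{t\in W_h}\eta_t\xi_h(t)\Big|\le\Big(17\,\mathbb E\sum_{t\in W_h}\bar e_t^2\Big)^{1/2}\big(\mathbb E|\xi_h|^2\big)^{1/2}.$$
The intervals within a class are disjoint. Another application of Cauchy–Schwarz, with (8), bounds the sum over a class $\mathcal K$ by $\sqrt{17}\,SS_{\mathcal K}$. Summing over the classes proves the claim. ∎

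**Lemma 5 (Regret under Persistent Noise).** *Let $\|f\|\le1$ and $u_t=f(x_t)$. For an admissible family,*
$$\mathbb E\sum_t[\ell_t(z_t)-\ell_t(u_t)]\le\frac\lambda2+\mathbb E\sum_t\tau_tg_t^2+5S^2-\frac{3\mu}8\,\mathbb E\sum_t(z_t-u_t)^2.$$

*Proof.* Let $a_t=F_t(x_t)-u_t$. Strong convexity gives
$$\ell_t(z_t)-\ell_t(u_t)\le g_ta_t+g_te_t-\tfrac\mu2(z_t-u_t)^2.$$
Lemma 3, with $\delta_t=F_t-f$ and $\eta_t=g_t$, gives
$$\mathbb E\sum_tg_ta_t\le\frac\lambda2+\mathbb E\sum_t(\tau_tg_t^2+\theta a_t^2).$$
Moreover, $\theta a_t^2\le\frac\mu8(z_t-u_t)^2+\frac18\bar e_t^2$. Apply Lemma 4 and (8), and note that $\sqrt{17}+\frac18<5$. ∎

## D Proof of Theorem 1 and Its Corollaries

### D.1 Regret

Screening depends only on the inputs and the variables $\omega_t$. Condition on these variables. The two subsequences, the projectors $P_t$, and the number
$$\kappa=Q/(\lambda^2b)$$
are then fixed.

The minimizer of $\ell_t$ lies in $[-1/\mu,1/\mu]$. Clipping therefore cannot increase the loss. It also bounds the regret of each round by $3/\mu^2$.

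Consider the ordinary copy. By (3) and (4), its error is the sum of two kinds of terms:

- $\langle P_t^\perp\phi_t,v-\hat v\rangle$ for each snapshot, during its period;
- $(\hat U_I-U_I)(x_t)$ for each block, while it is active.

Order these terms by the time at which they are drawn. Each uses fresh randomness, is conditionally centered, and affects only later rounds. The run has finitely many possible trajectories, so all variables are bounded. The family is therefore admissible.

Put $X=\mathbb E\sum_t\tau_tg_t^2$ and $Y=\mathbb E\sum_tg_t^2$.

*Snapshots.* The conditional variance of a snapshot error in round $t$ is at most
$$\frac1b\sum_{s:\,g_s\ne0}\frac{g_s^2}G\cdot\frac{G^2\langle P_t^\perp\phi_t,\phi_s\rangle^2}{\lambda^2g_s^2}\le\frac{G\,Q_t}{\lambda^2b}.$$
The snapshots form a single class, with $S_{\mathcal K}^2\le\kappa Y$.

*Blocks.* Blocks of length $L\ge\sqrt\lambda$ have no error. For a shorter block, use $\langle\phi_t,A_s^{-1}\phi_s\rangle^2\le\tau_s/\lambda$ to get
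$$U_I(x_t)^2\le\frac L\lambda\sum_{s\in I}\tau_sg_s^2.$$
The conditional variance in each round is at most $U_I(x_t)^2/\pi_L$, and the block is active for at most $L$ rounds. Blocks of equal length are disjoint and have disjoint active intervals. They form a class with $S_{\mathcal K}^2\le(L/\sqrt\lambda)X$.

Summing over powers of two $L<\sqrt\lambda$ gives
$$S\le\frac{\sqrt X}{1-2^{-1/2}}+\sqrt{\kappa Y},\qquad\text{so}\qquad5S^2\le120X+10\kappa Y.$$

Since $|u_t|\le1$, we have $|\ell_t'(u_t)|\le2$, and thus $g_t^2\le8+2(z_t-u_t)^2$.

If $\kappa\le\mu/160$, then $2(121\tau_t+10\kappa)\le3\mu/8$ by (5). The negative term in Lemma 5 then absorbs every multiple of $(z_t-u_t)^2$. With (6), the regret of the ordinary copy is at most
$$\frac\lambda2+968\,\mathbb E\sum_t\tau_t+80\kappa T\lesssim\lambda+\Gamma(\lambda)+\kappa T.$$
If $\kappa>\mu/160$, the same bound follows from the trivial bound $3T/\mu^2\lesssim\kappa T$.

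The novel copy has no errors, so the same calculation bounds its regret by $O(\lambda+\Gamma(\lambda))$.

Finally, average over the screening variables. Lemma 2 and (1) give
$$T\,\mathbb E\kappa\lesssim\frac{T\nu^2m}{\lambda^2b}=\frac{T^3m^{1-2/\gamma}}{\lambda^2b}.$$
Together with (1) at $s=\lambda$, this proves the regret bound.

### D.2 Budget and Running Time

Before predicting, the algorithm compares $x_t$ only with the novel inputs, the pivots, the $b$ sampled inputs and the inputs of the current period. Their number is $O(b+\log^2T)$. Evaluating the predictions takes $\tilde O(Tb)$ operations in total.

*Newton updates.* Let $\Phi$ collect the features of the pivots. The Woodbury identity gives
$$A^{-1}\psi=\frac1\lambda\Big(\psi-\Phi\big(\Phi^*\Phi+\lambda\operatorname{diag}(\tau_s)\big)^{-1}\Phi^*\psi\Big).$$
Each new pivot adds one row and one column to the inner matrix. Its Cholesky factor can be extended in $O(n_0^2)$ operations, and it contains all earlier factors as leading blocks.

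Computing the increment of a block or a period takes one solve, plus one solve for each pivot inside it. For each block length, the expected number of solves is thus at most $T/\sqrt\lambda+n_0$. The periods need $T/b+n_0$ solves, and the novel copy needs $\tilde O(m)$.

We compute $\tau_t$ only when $\omega_t'\le1/\lambda$, since otherwise $\chi_t=0$. This adds $T/\lambda$ solves in expectation. Forming the right-hand sides costs $\tilde O(Tn_0)$. By (5), the total is
$$\tilde O\big(Tb+m^3+Tn_0^2/\sqrt\lambda\big).$$

*Snapshots.* Represent each $V_j$ by a basis of novel features and the Cholesky factor of its Gram matrix. To compute $P_t(v-\hat v)$, we need the values of $v$ and $\hat v$ on the basis of $V_0$, followed by one solve.

At a new period, updating these values and solving costs $\tilde O(bm)$. At a new basis element it costs $\tilde O(T+b+m^2)$, and this work is done after the prediction. The total is $\tilde O(Tb+m^3)$, of which $\tilde O(Tb)$ are kernel evaluations.

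*Screening.* Insertions cost $\tilde O(m^3)$ in total, and level $J$ costs $\tilde O(1)$ per round.

The scan reaches level $j-1$ only if $\omega_t\nu\le r_{t,j}^2<\nu_j$. This event has conditional probability at most $2^jq_{t,j}$. By (7) and (1), the expected cost of level $j-1$ is
$$\tilde O\big(m_j^2\min\{T,2^jm_j\}\big)=\tilde O\big(\min\{Tm_j^2,\ m^{1/\gamma}m_j^{3-1/\gamma}\}\big).$$
There are three cases.

- If $\gamma\ge1/3$, the second entry is at most $m^3$.
- If $m_j\le\sqrt m$, the first entry is at most $Tm$.
- Otherwise, the second entry is at most $m\cdot m^{(1+\gamma)/(2\gamma)}$. This is at most $mT$ because $m\le d^2$.

This completes the proof of Theorem 1. ∎

### D.3 Proof of Corollaries 1 and 2

For Corollary 1, choose a small constant $c$ and set
$$m=b=\lfloor\min\{cB,d^{3/2}\}\rfloor,\qquad\lambda=\max\{1000/\mu,\ Tb^{-2/(3\gamma)}\}.$$
Then $(T/\lambda)^\gamma\le b^{2/3}\le d\le\lambda$, so (5) holds. Each of the three regret terms in Theorem 1 is at most $\lambda$, and $\lambda\lesssim d+TB^{-2/(3\gamma)}$. Also,
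$$(T/\lambda)^{2\gamma}/\sqrt\lambda\le b^{4/3}/b^{1/3}=b,$$
which gives the running time.

For Corollary 2 with $\gamma\le1/2$, use the same choice with $b=\lfloor d^{3/2}\rfloor$. Then $b^2\le T$, so $b^3\le Tb$.

For $\gamma>1/2$, we may assume that $T$ exceeds a constant. Take
$$\lambda=d,\qquad m=\big\lceil d^{(4+\gamma)/(2+2\gamma)}\big\rceil,\qquad b=\lceil d^{\rho}\rceil,\qquad \rho=\frac12+\frac9{2(1+\gamma)}-\frac1\gamma.$$
For $\gamma\in[1/2,1]$, we have $3/2\le\rho\le6-3\sqrt2<1.76$, and (5) holds. Up to constant factors, $b=m^3/T$ and $m^{2+2/\gamma}=T^4/d^3$. Theorem 1 now gives regret $O(d)$ and time $\tilde O(Td^\rho)$. ∎

## E Worst-Case Optimality: Proof of Theorem 2

Both instances use the linear kernel. Suppose the inputs lie in $\mathbb R^r$ and have squared norm at most $r^{1-1/\gamma}$. Then Assumption 1 holds, because
$$\operatorname{tr}K(K+sI)^{-1}\le\min\{r,\ Tr^{1-1/\gamma}/s\}\le r^{1-\gamma}\big(Tr^{1-1/\gamma}/s\big)^\gamma=(T/s)^\gamma.$$
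We draw the sequence at random. It is enough to bound the average regret of each deterministic learner.

### E.1 The Learning Term

Let $r=\lfloor d\rfloor$. Cycle through $r$ orthogonal vectors of squared norm $r^{1-1/\gamma}$, with independent uniform labels $\pm1$. Every learner has expected loss at least $1/2$ per round.

Vector $i$ appears $N_i\ge T/(2r)$ times. Let $\Sigma_i$ be the sum of its labels, and let the comparator take the value $\operatorname{sign}(\Sigma_i)/(2\sqrt{N_i})$ on it. The squared norm of this comparator is at most $r^{1+1/\gamma}/(2T)\le1$.

Khintchine's inequality gives $\mathbb E|\Sigma_i|\ge\sqrt{N_i/2}$. Each vector therefore contributes at least $\frac1{2\sqrt2}-\frac18>\frac15$ to the expected regret. The total is at least $\lfloor d\rfloor/5$.

### E.2 The Budget Term

**Data Generating Process.** Set
$$n=\lceil600B\ln T\rceil,\qquad\sigma^2=(n+1)^{-1/\gamma},\qquad\epsilon=(\sigma^4/48)^{1/3}\le\sigma.$$
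Let $Z_t$ be uniform on the sphere of radius $\sqrt n$ in $\mathbb R^n$, and let $y_t$ be a uniform sign. All these variables are independent. Define
$$x_t=(\sigma Z_t,\ \epsilon y_t)\in\mathbb R^{n+1}.$$
The value $k(x_t,x_t)$ is a known constant, at most $(n+1)^{1-1/\gamma}$. The last coordinate is a unit-norm comparator, with loss $\frac12(1-\epsilon)^2\le\frac12(1-\epsilon)$ in every round.

Fix $t$, and reveal all of $(Z_s,y_s)_{s<t}$ to the learner. By adding queries if necessary, we may assume that it compares $x_t$ with exactly $p=\min\{B,t-1\}$ distinct past inputs. Let $\bar y$ be the conditional mean of $y_t$ given the past and the answers. The learner's expected loss is at least $\frac12(1-\mathbb E\bar y^2)$.

**Lemma 6.** *With $\Delta=(\epsilon/\sigma)^4=\epsilon/48$, we have $\mathbb E\bar y^2\le24\Delta+3T^{-2}$.*

*Proof.* The claim is trivial for $p=0$, so assume $p\ge1$.

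*Step 1: past inputs are well conditioned.* We use two bounds from Davidson and Szarek (2001), each of which fails with probability at most $e^{-u^2/2}$. An $n\times p$ standard Gaussian matrix has least singular value at least $\sqrt n-\sqrt p-u$. A standard Gaussian vector in $\mathbb R^n$ has norm at most $\sqrt n+u$.

Write the $Z_s$ as normalized Gaussian vectors and take $u=\sqrt n/10$. Note that $\sqrt p\le\sqrt n/10$ and $(0.8/1.1)^2>1/2$. By a union bound, every set of $p$ past vectors $Z_s$ has Gram matrix at least $\frac n2I$, except with probability
$$(T^B+T)e^{-n/200}\le2T^{-2}.$$
Fix a past with this property.

*Step 2: the law of the answers.* Let $s_1,\dots,s_p$ be the adaptively queried indices. Gram–Schmidt produces orthonormal vectors $o_i=\sum_{l\le i}c_{il}Z_{s_l}$. The answers carry the same information as
$$a_i=\sigma^{-2}\sum_{l\le i}c_{il}\,k(x_t,x_{s_l})=\zeta_i+y_t\beta_i,$$
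where
$$\zeta_i=\langle Z_t,o_i\rangle,\qquad\beta_i=(\epsilon/\sigma)^2\sum_{l\le i}c_{il}\,y_{s_l}.$$
Both $o_i$ and $\beta_i$ are functions of $a_1,\dots,a_{i-1}$. The matrix $c^\top c$ is the inverse of the Gram matrix of the queried vectors. Hence
$$|\beta|^2\le\Delta\cdot2p/n\le\Delta\le1.$$

Given $y_t$ and $\zeta_1,\dots,\zeta_{i-1}$, the component of $Z_t$ orthogonal to $o_1,\dots,o_{i-1}$ is uniform on a sphere. Thus, despite the adaptivity, $\zeta$ has the law of the first $p$ coordinates of $Z_t$. Moreover, $\zeta_i$ has conditional mean zero and conditional variance at most $n/(n-p)\le2$. Orthogonality of martingale increments gives $\mathbb E\langle\zeta,\beta\rangle^2\le2\Delta$. Therefore
$$\mathbb E\langle a,\beta\rangle^2\le4\Delta+2\Delta^2\le6\Delta.\tag{9}$$

Given $y_t=y$, each $a_i$ is a translate of $\zeta_i$ by a function of the earlier coordinates. The density of $a$ is thus
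$$\varrho_y(a)=c_{n,p}\big(n-|a-y\beta(a)|^2\big)_+^{(n-p-2)/2}.$$

*Step 3: the posterior mean.* The spherical cap bound $\mathbb P(|\zeta_i|>u)\le2e^{-u^2/2}$ implies
$$\mathbb P(|\zeta|^2>n/4)\le2Te^{-n/(8B)}\le T^{-2}.$$
Outside this event, $|a\pm\beta|\le\sqrt n/2+2\le0.6\sqrt n$. The two numbers $n-|a\pm\beta|^2$ are then at least $n/2$, and they differ by $4|\langle a,\beta\rangle|$. Consequently
$$|\bar y|=\Big|\tanh\Big(\frac12\ln\frac{\varrho_{+1}(a)}{\varrho_{-1}(a)}\Big)\Big|\le\frac12\cdot\frac n2\cdot\frac{4|\langle a,\beta\rangle|}{n/2}=2|\langle a,\beta\rangle|.$$
Combine this with (9), and use $|\bar y|\le1$ on the two exceptional events. ∎

Since $24\Delta=\epsilon/2$, Lemma 6 shows that the expected regret is at least
$$\frac T2\Big(\epsilon-\frac\epsilon2-3T^{-2}\Big)\ge\frac{T\epsilon}4-1.$$
We have $\epsilon\gtrsim(B\log T)^{-2/(3\gamma)}$. The larger of this bound and $\lfloor d\rfloor/5$ is at least a constant times $d+T\epsilon$. This proves Theorem 2. ∎

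## F Bounded-Memory Extension: Proof of Theorem 3

We first recall the balancing procedure of Alweiss et al. (2021) and Dwivedi and Mackey (2024), and prove the form of its guarantee that we need.

Let $v_1,\dots,v_b$ be fixed vectors of norm at most $1$. Put $c=6\ln(2b)$ and $w_0=0$. At step $i$, draw $\varepsilon_i\in\{\pm1\}$ whose conditional mean is $-\langle w_{i-1},v_i\rangle/c$ clipped to $[-1,1]$. Set $w_i=w_{i-1}+\varepsilon_iv_i$.

**Lemma 7.** *We have $\mathbb Ew_b=0$, and $\mathbb E\langle w_b,u\rangle^2\le c+1$ whenever $\|u\|\le1$.*

*Proof.* The law of the signs is invariant under flipping all of them. This gives the first claim.

Define an auxiliary walk $\tilde w$ that follows the same rule whenever $|\langle\tilde w_{i-1},v_i\rangle|\le c$. Otherwise it moves deterministically by $-\langle\tilde w_{i-1},v_i\rangle v_i/c$.

For any $u$, put $u'=u-\langle u,v_i\rangle v_i/c$. In both cases, Hoeffding's lemma gives
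$$\mathbb E\big[e^{\langle\tilde w_i,u\rangle}\mid\tilde w_{i-1}\big]\le\exp\big(\langle\tilde w_{i-1},u'\rangle+\tfrac12\langle u,v_i\rangle^2\big).$$
Since $c\ge1$, we have $c\|u'\|^2+\langle u,v_i\rangle^2\le c\|u\|^2$. By induction,
$$\mathbb Ee^{\langle\tilde w_i,u\rangle}\le e^{c\|u\|^2/2}\qquad\text{for all }u.$$
It follows that $\mathbb E\langle\tilde w_b,u\rangle^2\le c$ for $\|u\|\le1$. It also follows that the two walks can be coupled to agree except with probability $2be^{-c/2}$. Since $\|w_b\|\le b$, this event contributes at most $2b^3e^{-c/2}\le1$. ∎

**Algorithm 2: Gradient Descent with Balanced Halving.** Let $J'=\lceil\log_2T\rceil+1$ and $b=\lfloor B/(2J')\rfloor$. Keep buffers $\mathcal B_0,\dots,\mathcal B_{J'-1}$, initially empty. In round $t$:

1. Predict $z_t=-\lambda^{-1}\sum_j2^j\sum_{\psi\in\mathcal B_j}\langle\psi,\phi_t\rangle$.
2. Append $\ell_t'(z_t)\phi_t$ to $\mathcal B_0$.
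3. While some $\mathcal B_j$ holds $2b$ items $\psi_1,\dots,\psi_{2b}$, run the balancing procedure on $v_i=(\psi_{2i-1}-\psi_{2i})/2$. Move $\psi_{2i-1}$ to $\mathcal B_{j+1}$ if $\varepsilon_i=1$, and move $\psi_{2i}$ there otherwise. Then empty $\mathcal B_j$.

*Proof of Theorem 3.* If $b=0$, the claimed bound is $\Omega(T)$ and predicting $0$ suffices. Assume $b\ge1$.

The buffers hold at most $2bJ'\le B$ examples. Level $j$ is halved at most $T/(2^{j+1}b)$ times, so the last level never fills. Each halving costs $O(b^2)$. Including the predictions, the total time is $O(TB)$.

Compare the algorithm with recursion (2) for $\mu=0$, whose iterate is $F_t=-\lambda^{-1}\sum_{s<t}g_s\phi_s$. A halving at level $j$ adds the error
$$\xi_h(t)=-2^{j+1}\langle w_b,\phi_t\rangle/\lambda$$
to every later prediction. Halvings occur at deterministic times. Given the earlier randomness, the vectors being balanced are fixed and have norm at most $1$. By Lemma 7, the errors are admissible.

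Put each halving in its own class. Lemma 7 gives
$$S\le\sum_j\frac T{2^{j+1}b}\cdot\frac{2^{j+1}\sqrt{(c+1)T}}\lambda\le\frac{J'\sqrt{c+1}\;T^{3/2}}{\lambda b}.$$
Since $\tau_tg_t^2\le1/\lambda$, Lemma 5 yields
$$R_T\le\frac\lambda2+\frac T\lambda+5S^2\lesssim\lambda+\frac T\lambda+\frac{T^3\log^5T}{\lambda^2B^2}.$$
Taking $\lambda=\max\{4,\ \sqrt T,\ T(\log T)^{5/3}B^{-2/3}\}$ proves the theorem. ∎
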